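\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem,booktabs,framed,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\M}{\mathcal M}
\newcommand{\Ko}{\mathbf K}
\newcommand{\Id}{\mathbf I}
\newcommand{\encoder}{\mathbf E}
\newcommand{\decoder}{\mathbf D}
\newcommand{\auto}{\mathbf N}
\newcommand{\pen}{\mathcal Q}
\newcommand{\anett}{\mathcal A}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\xt}{x^\ddagger}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ran}{ran}
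\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\width}{w}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\allowdisplaybreaks

\title{A Sharp Threshold for the Worst-Case Number of\\ Operator Evaluations in Linear Inverse Problems\\ with Learned Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often a linear forward operator and its adjoint must be applied to reconstruct a signal from a learned signal set. The set is known exactly, the operator is a black box, the noise level is positive, and all other computations are free. In the worst case over compact signal sets, the answer changes abruptly when the restricted condition number $\kappa$ of the operator passes two. For $\kappa<2$, it is known that $k$ projected Landweber steps reduce the error by the factor $(\kappa-1)^{k/2}$, up to a noise term. We prove that no adaptive randomized method with as many evaluations and with output in the signal set guarantees a smaller factor. If the upper restricted bound holds on the whole space, the optimal factor per step is $\kappa-1$, and an over-relaxed iteration attains it. For every $\kappa>2$, we construct smooth, disconnected signal manifolds in $\R^n$ on which every method needs a number of evaluations proportional to $n$, however small the noise level. The same bound applies to minimizing the augmented NETT functional with an ideal autoencoder and suitable parameters, although its minimizers reconstruct the signal stably. The lower bounds use no assumption on network architectures and no conjecture from complexity theory.
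\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the recovery of a signal $\xt\in\X$ from data
\begin{equation}\label{eq:ip}
 y^\delta=\Ko\xt+\eta^\delta,\qquad \norm{\eta^\delta}\le\delta ,
\end{equation}
where $\Ko\colon\X\to\Y$ is a linear map between Euclidean spaces and $\xt$ belongs to a set $\M\subseteq\X$ that has been learned from examples. Data-driven solvers use the operator in two different ways. Learned iterative schemes \cite{AdlOek} build $\Ko$ into a network and are trained for this operator. Plug-and-play priors \cite{PnP}, generative priors \cite{Bora} and learned regularizers \cite{NETT} describe the signals and can be combined with an operator afterwards.

The augmented NETT (aNETT) of Obmann, Nguyen, Schwab and Haltmeier \cite{aNETT} is of the second kind. With the squared norm as similarity measure, it minimizes
\begin{equation}\label{eq:anett}
 \anett_{\alpha,y^\delta}(x)\coloneqq\norm{\Ko x-y^\delta}^2+\alpha\Bigl(\pen(\encoder(x))+\frac c2\norm{x-\auto(x)}^2\Bigr).
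\end{equation}
Here $\auto=\decoder\circ\encoder$ is an autoencoder for $\M$ and $\pen\ge0$ is a penalty on the code. Its authors emphasize problems with an expensive forward model, and they show experimentally that the sampling pattern can be refined without retraining. They also report two drawbacks. The operator-independent autoencoder had to be supplemented by a task-specific network. Moreover, their sparse view reconstructions take 50 outer iterations of up to ten gradient steps, whereas the learned primal-dual method takes seven iterations. They leave the design of faster minimization schemes open.

\subsection{Counting operator evaluations}

These observations lead to a question that does not depend on any architecture. Suppose that $\M$ has been learned perfectly. How many applications of a new operator $\Ko$ and of its adjoint are needed for a reconstruction, if those spent on task-specific training are counted as well?

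The usual hypothesis for stable recovery is, after scaling,
\begin{equation}\label{eq:kappa}
 \forall x,x'\in\M\colon\quad \kappa^{-1}\norm{x-x'}^2\le\norm{\Ko x-\Ko x'}^2\le\norm{x-x'}^2 .
\end{equation}
We call $\kappa$ the restricted condition number. For every finite $\kappa$, least squares over $\M$ has error at most $2\sqrt\kappa\,\delta$. Guarantees for iterative methods on general sets require much more. The projected Landweber iteration converges linearly if $\kappa<2$, which corresponds to a restricted isometry constant below $1/3$. This was shown for sparse vectors in \cite{GarKha} and for general and generative models in \cite{GolDav,ShaHeg}; see \cite{Blu} for an earlier result on unions of subspaces. Optimality has been studied within families of thresholding and projection methods \cite{LiuBar,TraAujGue}. This leaves open whether memory, randomization or learned updates can improve the rate or remove the restriction $\kappa<2$.

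\subsection{Main contributions}

We answer both questions in the worst case over compact signal sets, for black-box operators and every positive noise level. Table~\ref{tab:summary} gives an overview.

\begin{itemize}[topsep=0em,itemsep=0.3em]
\item The first contribution is the exact minimax error. Let $e_k(\kappa,\delta)$ be the smallest expected error that can be guaranteed with $2k$ evaluations and an output in $\M$, for the least favorable set $\M$ of diameter one. Corollary~\ref{cor:minimax} states that
\begin{equation}\label{eq:main}
 \lim_{\delta\downarrow0}e_k(\kappa,\delta)=\min\{1,\kappa-1\}^{k/2}.
\end{equation}
Thus projected Landweber iteration is minimax optimal for $\kappa<2$ in the small noise limit. For $\kappa\ge2$, no fixed number of evaluations guarantees any progress. Outputs outside $\M$ gain at most a factor $\sqrt2$.

\item The second contribution is a linear lower bound above the threshold. For $\kappa>2$ and large $n$, there is a finite union of spheres in $\R^n$ on which every method needs $c_\kappa n$ evaluations (Theorem~\ref{thm:linear}). Up to the constant, this is the cost of assembling the whole matrix. The set and the constant do not depend on $\delta$. The bound also holds for a random operator independent of the signal, with a large absolute constant in place of two (Theorem~\ref{thm:random}). It carries over to the minimization of \eqref{eq:anett} with an ideal autoencoder (Corollary~\ref{cor:anett}).

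\item The third contribution concerns operators that in addition satisfy $\norm{\Ko}\le1$. For these, over-relaxation by the factor $\kappa<2$ improves the guaranteed contraction per step from $\sqrt{\kappa-1}$ to $\kappa-1$, and no method does better (Theorems~\ref{thm:rate} and~\ref{thm:upper}).
\end{itemize}

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Operators & Optimal worst-case performance & Attained by\\
\midrule
$\kappa<2$ & factor $\sqrt{\kappa-1}$ per two evaluations & projected Landweber\\
$\kappa<2$, $\norm{\Ko}\le1$ & factor $\kappa-1$ per two evaluations & over-relaxation\\
$\kappa>2$, $\norm{\Ko}\le1$ & $\Theta_\kappa(D)$ evaluations & random sketching\\
\bottomrule
\end{tabular}
\caption{Overview for small positive noise levels. The last row refers to signal sets whose normalized secants have squared Gaussian width at most $D$, for large $D$.}
\label{tab:summary}
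\end{table}

Lower bounds on matrix-vector products are classical for linear equations without a non-convex prior \cite{Nem}; randomized methods are treated in \cite{BHSW,DEM}. For Gaussian designs, \cite{CMW,MonWu} identify the optimal first order methods when the number of iterations is fixed and the dimension tends to infinity. To our knowledge, neither the formula \eqref{eq:main} nor the threshold has been established before.

Our proofs use several known ideas. The rate bound combines the chain construction of convex optimization \cite{Nes} with the Gaussian perturbation and information argument of \cite{SAR}. The new element is a tree-shaped signal set that conceals the chain and yields the exact constant. The linear bound plants a signal in a random null space, in the spirit of \cite{BKW}. Its main step is to show that a signal set whose low-dimensional projections all resemble those of the sphere cannot be exploited with few evaluations. Such a set is obtained by a uniform version of soft covering \cite{Cuff}.

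\subsection{Outline}

Section~\ref{sec:analysis} specifies the model and proves the lower bounds. Section~\ref{sec:real} gives methods that attain them. Section~\ref{sec:app} treats aNETT and discusses the scope of the results. Section~\ref{sec:concl} contains a summary and open questions.

\section{Mathematical analysis}\label{sec:analysis}

This section contains the lower bounds. Each is proved by drawing the problem at random and estimating the failure probability uniformly over all deterministic methods. By Fubini's theorem, the estimate then holds for randomized methods too.

\subsection{Assumptions and auxiliary results}

Throughout, $\X$ and $\Y$ are finite dimensional Euclidean spaces, $\M\subseteq\X$ is compact with at least two points, $\kappa>1$ and $\delta>0$.

\begin{cond}[Admissible problems]\label{cond:a}\hfill
\begin{enumerate}[label=(A\arabic*),leftmargin=3em,topsep=0em,itemsep=0em]
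\item\label{a1} $\Ko\colon\X\to\Y$ is linear and satisfies \eqref{eq:kappa}.
\item\label{a2} $\xt\in\M$ and $\norm{\Ko\xt-y^\delta}\le\delta$.
\item\label{a3} $\norm{\Ko}\le1$.
\end{enumerate}
A problem $(\Ko,\xt,y^\delta)$ is \emph{admissible} if \ref{a1} and \ref{a2} hold. It is \emph{strongly admissible} if \ref{a3} holds as well.
\end{cond}

\begin{definition}[Method with $T$ evaluations]\label{def:method}
A method receives $y^\delta$ and an independent random seed. In each of at most $T$ steps, it either chooses $u\in\X$ and receives $\Ko u$, or chooses $u\in\Y$ and receives $\Ko^*u$. It then returns $\hat x\in\X$. All choices are Borel functions of the information received so far. These functions may depend in any way on $\X,\Y,\M,\kappa$ and $\delta$.
\end{definition}

We use the following standard facts. For \ref{f1}, \ref{f2} and the first part of \ref{f3}, see \cite{Ver}. The second part of \ref{f3} follows from \cite[Proposition~A.3]{HMT}.

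\begin{enumerate}[label=(F\arabic*),leftmargin=3em,itemsep=0.2em]
\item\label{f1} Let $v$ be uniform on the unit sphere of $\R^p$ and $\norm u\le1$. Then $\PP(\abs{\ip{v,u}}>\tau)\le2e^{-p\tau^2/2}$, and $\EE\exp(ap\ip{v,u}^2)\le(1-2a)^{-1/2}$ for $0\le a<1/2$.

\item\label{f2} There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\Pi$ project orthogonally onto a uniformly random $r$-dimensional subspace of $\R^n$, and let $E$ be a fixed subspace with $\dim E\le c_0r$. With probability at least $1-2e^{-c_0r}$,
\[
 \forall u\in E\colon\quad \tfrac12\sqrt{r/n}\,\norm u\le\norm{\Pi u}\le2\sqrt{r/n}\,\norm u .
\]

\item\label{f3} A standard Gaussian matrix $G\in\R^{m\times p}$ satisfies $\PP(\norm G>\sqrt m+\sqrt p+t)\le e^{-t^2/2}$. If $2\le p\le m/2$ and $0<t\le1/(2e)$, its smallest singular value is at most $t\sqrt m$ with probability at most $(2et)^{m/2}$.

\item\label{f4} Suppose that a random matrix and its transpose are applied to finitely many vectors, each determined by the earlier results. Condition on all results. A Haar distributed orthogonal matrix is then uniform among the orthogonal matrices consistent with them. For a matrix $W$ with independent $\mathcal N(0,s^2)$ entries, let $P$ and $P'$ project onto the spans of the vectors to which $W$ and $W^*$ were applied. Then $(\Id-P')W(\Id-P)$ has the law of $(\Id-P')\tilde W(\Id-P)$, where $\tilde W$ is an independent copy of $W$.
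\end{enumerate}
Both parts of \ref{f4} follow by induction from the case of one fixed vector; see \cite{RSF} and \cite{BayMon}.

\subsection{Best possible rates}

Consider the rooted tree of depth $L$ in which every inner node has $N$ children. We label all nodes except the root by vectors that are nearly orthogonal and difficult to guess.

\begin{lemma}[Labels for the tree]\label{lem:tree}
Let $L\in\N$, $\tau\in(0,1)$ and $a=\tau^2/(20L)$. For all large $p$ and $N=\lceil e^{4ap}\rceil$, there are unit vectors $v_\sigma\in\R^p$, indexed by the nodes, with the following properties.
\begin{enumerate}[label=(\alph*),topsep=0em,itemsep=0em]
\item $\abs{\ip{v_\sigma,v_{\sigma'}}}\le\tau$ for distinct nodes on the same level.
\item For every inner node and every $u$ with $\norm u\le1$, the mean of $\exp(ap\ip{v_\sigma,u}^2)$ over its children $\sigma$ is at most $4$.
\end{enumerate}
\end{lemma}

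\begin{proof}
Draw the labels independently and uniformly. By \ref{f1}, property (a) fails with probability at most $2LN^{2L}e^{-p\tau^2/2}$, which tends to zero.

For fixed $u$, the terms in (b) lie in $[0,N^{1/4}]$ and have expectation at most $2$. By Hoeffding's inequality, their mean exceeds $3$ with probability at most $\exp(-2\sqrt N)$. This is doubly exponentially small in $p$. We may therefore take a union bound over all inner nodes and over a $1/p$-net of the unit ball with at most $(3p)^p$ points. Replacing $u$ by a nearest net point changes each exponent by at most $2a\le1/10$, and $3e^{1/10}<4$.
\end{proof}

\begin{theorem}[Lower bound for the rate]\label{thm:rate}
Let $\kappa>1$, $\delta>0$, $k\in\N$, $\epsilon\in(0,1)$ and $q_*=\min\{1,\kappa-1\}^{1/2}$. There are spaces $\X,\Y$ and a finite set $\M\subseteq\X$ of diameter one such that every method with $2k$ evaluations satisfies
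\[
 \PP\Bigl(\norm{\hat x-\xt}\ge(1-\epsilon)\,q_*^k/\sqrt2\Bigr)\ge1-\epsilon
\]
on some admissible problem. For methods with output in $\M$, the factor $1/\sqrt2\,$ can be omitted. The same statements hold for strongly admissible problems with $q_*=\min\{1,\kappa-1\}$.
\end{theorem}

\begin{proof}
Fix $q\in(0,q_*)$. Put $\gamma=(1+q^2)^{-1/2}$ in the admissible case and $\gamma=(1+q)^{-1}$ in the strongly admissible case. Then
\begin{equation}\label{eq:gamma}
 \gamma^2(1+q^2)\le1
 \qquad\text{and}\qquad
 b\coloneqq\frac{1+\gamma^2(1-q^2)}2>\frac1\kappa ,
\end{equation}
because $b$ equals $1/(1+q^2)$ and $1/(1+q)$, respectively. Next we fix $L>k$, then a small $\tau>0$, and finally we let $p\to\infty$.

\emph{Step 1: The problem.} Let $\X=(\R^p)^L$, $n=Lp$ and $\Y=\X\times\X$. Place the labels of level $j$ from Lemma~\ref{lem:tree} in the $j$-th block of $\X$. The set $\M$ consists of the points $\sum_{j=1}^Lq^{j-1}v_{\sigma_j}$, where $(\sigma_1,\dots,\sigma_L)$ runs through the paths from the root to a leaf. We normalize its diameter at the end.

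Draw a path uniformly, denote its labels by $v_1,\dots,v_L$, and let $\xt$ be the corresponding point. Independently, draw uniform unit vectors $w_j$ in the $j$-th block for $j=1,\dots,L$. With $v_0=0$, define
\begin{equation}\label{eq:chain}
 \Ko_0x\coloneqq\Bigl(x-\sum_{j=1}^L\ip{v_j,x}v_j,\;\;\gamma\sum_{j=1}^L\bigl(\ip{v_j,x}-q\ip{v_{j-1},x}\bigr)w_j\Bigr).
\end{equation}
Then $\Ko_0\xt=(0,\gamma w_1)$. If $\gamma=(1+q)^{-1}$, we also have $\norm{\Ko_0}\le1$. Let $W\in\R^{2n\times n}$ be an independent matrix with independent $\mathcal N(0,1/n)$ entries, and set
\[
 \Ko\coloneqq\lambda(\Ko_0+\tau W),\qquad y^\delta\coloneqq\lambda(0,\gamma w_1).
\]
The deterministic factor $\lambda\le1$ is chosen below.

\emph{Step 2: Admissibility.} Let $h$ be the difference of two points of $\M$ whose paths first differ on level $i$. Write $R_i^2=\sum_{j=i}^Lq^{2(j-1)}$ and $\xi_j=\ip{v_j,h}$. Then
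\begin{equation}\label{eq:Kh}
 \norm{\Ko_0h}^2=\norm h^2-\sum_{j=1}^L\xi_j^2+\gamma^2\sum_{j=1}^L(\xi_j-q\xi_{j-1})^2 .
\end{equation}
We first evaluate this expression with all inner products of distinct labels replaced by zero, so that $\norm h^2=2R_i^2$. If neither path contains $v_i$, all $\xi_j$ vanish and $\norm{\Ko_0h}=\norm h$. Otherwise exactly one path contains $v_i$, and it follows the true path up to some last level $l\ge i$. Up to a common sign, $\xi_j=q^{j-1}$ for $i\le j\le l$, and all other $\xi_j$ vanish. Thus \eqref{eq:Kh} equals
\[
 2R_i^2-\sum_{j=i}^lq^{2(j-1)}+\gamma^2\bigl(q^{2(i-1)}+q^{2l}\,\mathbf 1_{l<L}\bigr).
\]
By \eqref{eq:gamma}, this is at most $2R_i^2$. It is at least $R_i^2+\gamma^2q^{2(i-1)}\ge2bR_i^2$, because $q^{2(i-1)}\ge(1-q^2)R_i^2$.

The actual inner products change $\norm h^2$ and \eqref{eq:Kh} by $O(\tau)$, while $\norm h^2\ge2(1-\tau)q^{2(L-1)}$. Moreover, $\norm W\le3$ with probability tending to one by \ref{f3}. On this event there is a constant $C=C(q,L)$ such that
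\[
 b-C\tau\le\frac{\norm{(\Ko_0+\tau W)h}^2}{\norm h^2}\le1+C\tau
\]
for all such $h$. In the second case we may also assume $\norm{\Ko_0+\tau W}^2\le1+C\tau$. Choose $\lambda=(1+C\tau)^{-1/2}$, and note that $\norm{\Ko\xt-y^\delta}\le3\tau R_1$. For small $\tau$, the problem is therefore admissible, or strongly admissible, with probability tending to one.

\emph{Step 3: Reduction to noisy evaluations of $\Ko_0$.} Fix a deterministic method. By linearity, we may assume that its forward queries are orthonormal, and likewise its adjoint queries. Let $u$ be a new forward query, and let $P'$ project onto the span of the earlier adjoint queries. The vector $P'\Ko u$ is already known. By \ref{f4}, given $\Ko_0$ and the past, $(\Id-P')\Ko u$ has the law of
\[
 \lambda(\Id-P')\bigl(\Ko_0u+\tau n^{-1/2}g\bigr)
\]
with a standard Gaussian vector $g$. Adjoint queries are treated in the same way. The method can thus be simulated from responses $\Ko_0u+\tau n^{-1/2}g$ and $\Ko_0^*u+\tau n^{-1/2}g$ to unit queries, with independent noise in each step. From now on we work with these responses.

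\emph{Step 4: Each evaluation reveals at most one new vector.} Order the random vectors as
\[
 (z_0,z_1,\dots,z_{2L-1})\coloneqq(w_1,v_1,w_2,v_2,\dots,w_L,v_L).
\]
The data are a function of $z_0$. By \eqref{eq:chain}, $\Ko_0$ is the sum of the fixed map $x\mapsto(x,0)$ and at most $3L$ rank-one terms. Each term is formed from two vectors $z_i,z_j$ with $\abs{i-j}\le1$ and has a coefficient of modulus at most one.

We claim that for $0\le t\le2k$ there is a constant $C_t$, independent of $p$ and of the method, with the following property. If $u\in\X$ is a function of $z_0$ and the first $t$ responses, and $\norm u\le1$, then
\begin{equation}\label{eq:overlap}
 \forall j>t\colon\quad\EE\ip{z_j,u}^2\le C_t/p .
\end{equation}
Assume the claim for all indices below $t$. Let $\Delta$ be the sum of the rank-one terms that involve some $z_j$ with $j>t$. Let $\PP_t$ be the joint law of all $z_j$ and the first $t$ responses. Let $\QQ_t$ be the corresponding law when the responses are generated by $\Ko_0-\Delta$. The chain rule for the Kullback--Leibler divergence gives
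\[
 \KL(\PP_t\,\Vert\,\QQ_t)=\frac n{2\tau^2}\sum_{s=1}^t\EE\norm{\Delta_su_s}^2 ,
\]
where $u_s$ is the $s$-th query and $\Delta_s$ is $\Delta$ or $\Delta^*$ according to its type. Only vectors $z_j$ with $j\ge t$ occur in $\Delta$, and $u_s$ depends on $s-1<t$ responses. We apply the induction hypothesis to $u_s$, or to its two components if $u_s\in\Y$. This shows that each summand is $O(1/p)$. Since $n=Lp$, the divergence is bounded independently of $p$. For $t=0$ it is zero.

Now let $j>t$. Under $\QQ_t$, the vector $u$ depends only on $z_0,\dots,z_t$ and the noise. Given $z_0,\dots,z_{j-1}$ and the noise, $z_j$ is uniform on a sphere or on the labels of the children of one node. Hence $\EE_{\QQ_t}\exp(ap\ip{z_j,u}^2)\le4$ by \ref{f1} and Lemma~\ref{lem:tree}. The Donsker--Varadhan inequality $\EE_{\PP}\phi\le\KL(\PP\Vert\QQ)+\log\EE_{\QQ}e^\phi$ yields
\[
 ap\,\EE\ip{z_j,u}^2\le\KL(\PP_t\,\Vert\,\QQ_t)+\log4 ,
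\]
which proves \eqref{eq:overlap}.

\emph{Step 5: The error.} For $t=2k$, estimate \eqref{eq:overlap} covers $v_{k+1},\dots,v_L$. Let $u$ be the normalized component of $\hat x$ in the blocks $k+1,\dots,L$, with $u=0$ if this component vanishes. Then
\[
 \norm{\hat x-\xt}^2\ge R_{k+1}^2-\Bigl(\sum_{j>k}q^{j-1}\ip{v_j,u}\Bigr)^2 ,
\]
and the subtracted term has expectation $O(1/p)$.

If $\hat x\in\M$, apply \eqref{eq:overlap} to its label on level $k+1$. This label equals $v_{k+1}$ with probability $O(1/p)$. When it does not, the two paths differ on all levels $j>k$, and $\norm{\hat x-\xt}^2\ge2(1-\tau)R_{k+1}^2$.

Finally, $1\le(\diam\M)^2\le2(1+\tau)R_1^2$ for small $\tau$, and $R_{k+1}/R_1\to q^k$ as $L\to\infty$. Dividing the signals and data by $\diam\M$ preserves admissibility. Choose $q$ close to $q_*$, then $L$ large, $\tau$ small and $p$ large. With probability at least $1-\epsilon$, the problem is then admissible in the required sense and the asserted error bound holds. Consequently, for every randomized method, some admissible realization has the stated property.
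\end{proof}

\subsection{A manifold with uninformative projections}\label{ssec:hide}

The constants $C_t$ above may grow exponentially in $t$. To handle a number of evaluations proportional to the dimension, we use a different construction.

Fix $\tau\in(0,1/10]$, let $c_0$ be as in \ref{f2}, and put
\begin{equation}\label{eq:param}
 \beta=\frac{c_0\tau^2}{10},\quad
 \zeta^2=\frac\beta8,\quad
 N=\lceil e^{\beta n}\rceil,\quad
 d=\Bigl\lfloor\frac{\beta n}{500}\Bigr\rfloor,\quad
 r=\Bigl\lfloor\frac{\tau^2n}4\Bigr\rfloor .
\end{equation}
Then $N^2e^{-c_0r}\to0$ as $n\to\infty$, and $2(d+2)\le c_0r$ for large $n$. Let $c_1>0$ be sufficiently small, depending only on $\tau$, and set $\ell=\lfloor c_1n\rfloor+1$. By a \emph{frame} we mean a matrix $U\in\R^{n\times\ell}$ with orthonormal columns.

Let $\mu$ be the uniform probability measure on the unit sphere $\mathbb S^{n-1}$. Consider the $d$-dimensional sphere
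\[
 S_0\coloneqq\bigl\{(\omega/4,\sqrt{15}/4,0)\colon\omega\in\mathbb S^d\bigr\}\subseteq\R^{d+1}\times\R\times\R^{n-d-2}.
\]
It lies in $\mathbb S^{n-1}$ and spans the subspace $E_0=\R^{d+2}\times\{0\}$. Given orthogonal matrices $O_1,\dots,O_N$, we write
\[
 S_j=O_jS_0,\qquad E_j=O_jE_0,\qquad\M=S_1\cup\dots\cup S_N .
\]
The measure $\nu$ on $\M$ is the average of the uniform probability measures on the $S_j$.

\begin{lemma}[Uninformative projections]\label{lem:hide}
For all large $n$, the matrices $O_j$ can be chosen such that the following hold.
\begin{enumerate}[label=(\alph*),topsep=0em,itemsep=0em]
\item $\abs{\ip{u,u'}}\le\tau\norm u\norm{u'}$ for $u\in E_i$, $u'\in E_j$ and $1\le i<j\le N$.
\item For every frame $U$ and every Borel set $Z\subseteq\{z\in\R^\ell\colon\norm z\le\zeta\}$,
\[
 \nu\{x\colon U^*x\in Z\}\ge0.97\,\mu\{x\colon U^*x\in Z\}.
\]
\end{enumerate}
\end{lemma}

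\begin{proof}
Draw the $O_j$ independently from the Haar measure. Each $E_j$ is contained in a uniformly random $r$-dimensional subspace that is independent of $E_i$. By \ref{f2} and a union bound, (a) holds with probability tending to one.

\emph{Step 1: Densities.} Under $\mu$, the vector $U^*x$ has the density
\[
 \varphi_n(z)=c_{n,\ell}\,(1-\norm z^2)_+^{(n-\ell-2)/2},\qquad
 c_{n,\ell}=\frac{\Gamma(n/2)}{\pi^{\ell/2}\,\Gamma((n-\ell)/2)} .
\]
The constant $c_{n,\ell}$ increases with $n$ because $\Gamma$ is log-convex. We take $c_1$ so small that $\ell\le c_0d/2$ for large $n$.

For $F\in\R^{n\times\ell}$ with $\norm F\le1$, write $F^*(\omega/4,\sqrt{15}/4,0)=A\omega+b$ and $\Sigma=AA^*$. If $\Sigma$ is invertible and $\omega$ is uniform on $\mathbb S^d$, then $A\omega+b$ has the density $(\det\Sigma)^{-1/2}\varphi_{d+1}(\Sigma^{-1/2}(z-b))$.

Put $\lambda_0=d/(256n)$, which is bounded below by a positive constant for large $n$. Let $\psi$ equal zero on $[0,\lambda_0]$, equal one on $[2\lambda_0,\infty)$, and be affine in between. For $\norm z\le\zeta$, define
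\[
 H(F,z)\coloneqq\psi(\lambda_{\min}(\Sigma))\,\frac{\varphi_{d+1}(\Sigma^{-1/2}(z-b))}{(\det\Sigma)^{1/2}\,\varphi_n(z)} ,
\]
with $H=0$ where the first factor vanishes. For (b), it suffices to show that
\begin{equation}\label{eq:cover}
 \frac1N\sum_{j=1}^NH(O_j^*U,z)\ge0.97\qquad\text{for all frames $U$ and all }\norm z\le\zeta .
\end{equation}
For small $c_1$ and large $n$ we have
\begin{equation}\label{eq:Hbound}
 0\le H\le\lambda_0^{-\ell/2}(1-\zeta^2)^{-n/2}\le e^{\beta n/8}\,e^{\zeta^2n}\le N^{1/4}.
\end{equation}

We also need a Lipschitz bound. Up to the constant $c_{d+1,\ell}/c_{n,\ell}\le1$, the function $H$ is the product of
\[
 \psi(\lambda_{\min}(\Sigma)),\quad(\det\Sigma)^{-\frac12},\quad
 \bigl(1-\ip{\Sigma^{-1}(z-b),z-b}\bigr)_+^{\frac{d-\ell-1}2},\quad
 (1-\norm z^2)^{-\frac{n-\ell-2}2}.
\]
Where $\lambda_{\min}(\Sigma)\ge\lambda_0$, these factors are bounded by $1$, $e^{\beta n/8}$, $1$ and $e^{\beta n/8}$. Their local Lipschitz constants exceed these bounds by at most a polynomial factor in $n$. Elsewhere $H$ vanishes. Hence, for large $n$, $H$ is $e^n$-Lipschitz on its convex domain.

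\emph{Step 2: The expectation.} Fix a frame $U$. Let $O$ be Haar distributed, let $x_0$ be independent and uniform on $S_0$, and put $x=Ox_0$ and $F=O^*U$. Then $x$ has the law $\mu$. Given $x_0$ and $x$, the tangent space of $OS_0$ at $x$ is a uniformly random $d$-dimensional subspace of $x^\perp$. Let $\Pi$ project onto it. As this space is contained in $O(\R^{d+1}\times\{0\})$,
\[
 \forall\xi\in\R^\ell\colon\quad\ip{\Sigma\xi,\xi}\ge\tfrac1{16}\norm{\Pi U\xi}^2 .
\]
Suppose that $\norm{U^*x}\le\zeta$. The projection of any unit vector in $\ran U$ onto $x^\perp$ then has squared norm at least $1/2$. By \ref{f2} in $x^\perp$, we get $\lambda_{\min}(\Sigma)\ge d/(128n)=2\lambda_0$ with conditional probability at least $0.99$. For every $Z$ as in (b), it follows that
\[
 \int_Z\EE\bigl[H(O^*U,z)\bigr]\varphi_n(z)\,\mathrm dz
 =\EE\bigl[\psi(\lambda_{\min}(\Sigma))\,\mathbf 1_{U^*x\in Z}\bigr]
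 \ge0.99\int_Z\varphi_n(z)\,\mathrm dz .
\]
By continuity, $\EE H(O^*U,z)\ge0.99$ for every $z$ with $\norm z\le\zeta$.

\emph{Step 3: Uniformity.} Fix $(U,z)$. By \eqref{eq:Hbound} and Hoeffding's inequality, the mean in \eqref{eq:cover} is below $0.98$ with probability at most $\exp(-2\cdot10^{-4}\sqrt N)$. The pairs $(U,z)$ have a net of mesh $e^{-n}/100$ with $\exp(O(n^3))$ elements. Since $N$ is exponential in $n$, a union bound and the Lipschitz estimate give \eqref{eq:cover} with probability tending to one.
\end{proof}

By (a), the spheres $S_j$ are disjoint. Thus $\M$ is a compact smooth manifold of dimension $d$.

\subsection{A linear lower bound}

Fix $\M$ and $\nu$ as in Lemma~\ref{lem:hide}, and let $0<\delta\le\tau/2$. Draw $\xt$ from $\nu$. Let $R$ be an independent random orthogonal matrix whose density with respect to the Haar measure is continuous and supported in $\{\norm{R-\Id}\le\delta\}$. Put $x=R\xt$. We draw a matrix $\Ko\in\R^{m\times n}$ with orthonormal rows in one of two ways.
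\begin{enumerate}[label=(K\arabic*),leftmargin=3em,itemsep=0em]
\item\label{k1} $m=n-r-1$, and $\Ko$ is uniform subject to $\Ko x=0$.
\item\label{k2} $m=\lfloor\beta n/100\rfloor$, and $\Ko$ is uniform and independent of $(\xt,R)$.
\end{enumerate}
In both cases we set $y^\delta=\Ko x$, so that \ref{a2} and \ref{a3} hold.

\begin{proposition}[Few evaluations cannot exploit $\M$]\label{prop:transfer}
Let $n$ be sufficiently large, depending only on $\tau$. Under \ref{k1} or \ref{k2}, every method with at most $c_1n$ evaluations has $\norm{\hat x-\xt}\ge0.9$ with probability at least $0.95$.
\end{proposition}

\begin{proof}
The vector $x$ has a continuous density $\rho$ with respect to $\mu$. Its law also satisfies Lemma~\ref{lem:hide}(b), because $U^*x=(R^*U)^*\xt$ and $R^*U$ is a frame. Let $\bar\rho(U,z)$ be the mean of $\rho$ over the slice $\{x\in\mathbb S^{n-1}\colon U^*x=z\}$. This function is continuous in $z$, and it is the density of the law of $U^*x$ relative to its law under $\mu$. Therefore
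\begin{equation}\label{eq:slice}
 \bar\rho(U,z)\ge0.97\qquad\text{for all frames $U$ and all }\norm z\le\zeta .
\end{equation}

Let $\PP$ be the law of $(\Ko,x)$. Let $\QQ$ be the law obtained when $x$ is drawn from $\mu$ instead, with the same conditional law of $\Ko$. Then $\mathrm d\PP=\rho(x)\,\mathrm d\QQ$.

Fix a deterministic method. Collect its forward queries, the responses to its adjoint queries, and its output. These are at most $\ell$ vectors in $\R^n$. Orthonormalize them and complete them to a frame $U$ by a fixed rule. Then $U$ is a function of $(\Ko,y^\delta)$, and $\hat x\in\ran U$.

We first show that $U^*x$ is small under $\QQ$. Write $x=\Ko^*y^\delta+x'$ with $x'\in\ker\Ko$. Given $(\Ko,y^\delta)$, the vector $x'$ is uniform on a centered sphere of radius at most one in $\ker\Ko$, and $\dim\ker\Ko>r$. Hence $\EE_\QQ\norm{U^*x'}^2\le\ell/r$. Under \ref{k1} we have $y^\delta=0$. Under \ref{k2}, $\norm{y^\delta}^2$ converges in probability to $\beta/100<\zeta^2/4$. For small $c_1$ and large $n$, Markov's inequality gives
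\begin{equation}\label{eq:small}
 \QQ(\norm{U^*x}>\zeta)\le\QQ(\norm{y^\delta}>\zeta/2)+\frac{4\ell}{r\zeta^2}\le0.02 .
\end{equation}

Next we determine the conditional law of $x$. The law $\QQ$ is realized by $\Ko=\Ko_0V$ and $x=V^*x_0$. Here $V$ is Haar distributed and $\Ko_0$ selects the first $m$ coordinates. The vector $x_0$ is the last coordinate vector under \ref{k1}, and an independent uniform unit vector under \ref{k2}. In particular, $y^\delta=\Ko_0x_0$ does not depend on $V$.

Each evaluation of $\Ko$ or $\Ko^*$ requires one application of $V$ or $V^*$. After the method has stopped, apply $V$ to all columns of $U$ as well. Let $\mathcal F$ be generated by $x_0$ and the results of all these applications. Then $U$, $VU$ and $U^*x=(VU)^*x_0$ are $\mathcal F$-measurable. By \ref{f4}, given $\mathcal F$, the matrix $V$ is uniform among the orthogonal matrices with the prescribed value of $VU$. Consequently, $x$ is conditionally uniform on the slice determined by $U$ and $U^*x$. From \eqref{eq:slice} and \eqref{eq:small} we obtain
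\begin{align*}
 \PP(\norm{U^*x}\le\zeta)
 &=\EE_\QQ\bigl[\rho(x)\,\mathbf 1_{\norm{U^*x}\le\zeta}\bigr]\\
 &=\EE_\QQ\bigl[\bar\rho(U,U^*x)\,\mathbf 1_{\norm{U^*x}\le\zeta}\bigr]\ge0.97\cdot0.98>0.95 .
\end{align*}
On this event, $\norm{\hat x-\xt}\ge\dist(x,\ran U)-\delta\ge\sqrt{1-\zeta^2}-\delta\ge0.9$.
\end{proof}

It remains to verify \eqref{eq:kappa}. This is where the number two enters: the difference of two orthonormal signals has half of its squared norm in the direction of each of them.

\begin{theorem}[Linear lower bound for $\kappa>2$]\label{thm:linear}
For every $\kappa>2$ there are $c_\kappa>0$ and $n_\kappa\in\N$ with the following property. For $n\ge n_\kappa$ there are a finite disjoint union of spheres $\M\subseteq\mathbb S^{n-1}$ and a number $m<n$ such that, for every $\delta>0$, every method with at most $c_\kappa n$ evaluations satisfies
\[
 \PP\bigl(\norm{\hat x-\xt}\ge0.9\bigr)\ge0.9
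\]
on some strongly admissible problem in which $\Ko\in\R^{m\times n}$ has orthonormal rows.
\end{theorem}

For comparison, the output $\hat x=0$ has error one, and $n$ evaluations determine $\Ko$.

\begin{proof}
Choose $\tau\in(0,1/10]$ such that $1-(2^{-1/2}+3\tau)^2-4\tau^2\ge1/\kappa$, and put $c_\kappa=c_1$. We may draw the problem with a smaller noise level, so assume $\delta\le\tau/2$ and use \ref{k1}.

Let $h$ be the difference of two points of $\M$. If both lie in the sphere containing $\xt$, then $h$ is orthogonal to its center and $\abs{\ip{\xt,h}}\le\norm h/4$. If both lie in one other sphere, then $\abs{\ip{\xt,h}}\le\tau\norm h$. If they lie in different spheres, then $\norm h^2\ge2-2\tau$ and $\abs{\ip{\xt,h}}\le1+\tau$. In all cases $\abs{\ip{\xt,h}}\le(2^{-1/2}+2\tau)\norm h$, and hence
\[
 \abs{\ip{x,h}}\le(2^{-1/2}+3\tau)\norm h .
\]

The kernel of $\Ko$ is the orthogonal sum of $\R x$ and a uniformly random $r$-dimensional subspace of $x^\perp$. Let $\Pi$ project onto the latter. Each $h$ lies in one of the $N^2$ spaces $E_i+E_j$, whose dimensions are at most $c_0r$. Apply \ref{f2} to their projections onto $x^\perp$. With probability at least $1-2N^2e^{-c_0r}$, we get $\norm{\Pi h}\le2\tau\norm h$ for all $h$. In that case,
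\[
 \norm h^2\ge\norm{\Ko h}^2=\norm h^2-\ip{x,h}^2-\norm{\Pi h}^2\ge\norm h^2/\kappa .
\]
By Proposition~\ref{prop:transfer}, for large $n$ the problem is strongly admissible and the error is at least $0.9$ with joint probability at least $0.9$. Fixing a suitable realization of the problem completes the proof.
\end{proof}

In Theorem~\ref{thm:linear}, the operator is adapted to the signal. For a larger condition number this is unnecessary.

\begin{theorem}[Random operators]\label{thm:random}
Let $\tau=1/10$, let $0<\delta\le\tau/2$, and draw the problem according to \ref{k2}, so that $\Ko$ is independent of $\xt$. There is an absolute constant $\kappa_0$ such that the problem is strongly admissible with $\kappa=\kappa_0$, with probability tending to one as $n\to\infty$. For large $n$, every method with at most $c_1n$ evaluations nevertheless has error at least $0.9$ with probability at least $0.95$.
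\end{theorem}

\begin{proof}
The last assertion is Proposition~\ref{prop:transfer}. For the first, write $\Ko=(GG^*)^{-1/2}G$ with a standard Gaussian matrix $G\in\R^{m\times n}$. Then $\norm{\Ko h}\ge\norm{Gh}/\norm G$. By \eqref{eq:param}, the spaces $E_i+E_j$ have dimension at most $m/2$ for large $n$, and $\log N=O(m)$. We can thus fix an absolute constant $t\in(0,1/(2e)]$ with $N^2(2et)^{m/2}\to0$. By \ref{f3}, with probability tending to one, $\norm G\le3\sqrt n$ and $\norm{Gh}\ge t\sqrt m\,\norm h$ on all these spaces. This gives \eqref{eq:kappa} with the constant $9n/(t^2m)$, which is bounded in $n$.
\end{proof}

\section{Realization of the bounds}\label{sec:real}

We now give methods that match the lower bounds. They use exact minimization over $\M$, which requires no operator evaluation. Ties are broken by a fixed Borel rule.

\subsection{Projected Landweber iteration and over-relaxation}

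Choose $z_0\in\M$ and a relaxation parameter $\theta\ge1$. For $j=0,1,\dots$, iterate as follows.

\begin{framed}
\begin{enumerate}[label=(S\arabic*),topsep=0.3em,itemsep=0.3em,leftmargin=3em]
\item\label{s1} $x_{j+1}\in\argmin_{x\in\M}\norm[\big]{x-z_j+\Ko^*(\Ko z_j-y^\delta)}$.
\item\label{s2} $z_{j+1}=z_j+\theta\,(x_{j+1}-z_j)$.
\end{enumerate}
\end{framed}

The iterate $x_k\in\M$ costs $2k$ evaluations, and $\theta=1$ gives projected Landweber iteration. Part (a) of the next theorem is the known estimate \cite{GarKha,GolDav,ShaHeg}. We include its proof because we need the exact constant.

\begin{theorem}[Convergence rates]\label{thm:upper}
Let $1<\kappa<2$ and $k\ge1$.
\begin{enumerate}[label=(\alph*),topsep=0em,itemsep=0em]
\item For admissible problems and $\theta=1$,
\[
 \norm{x_k-\xt}\le(\kappa-1)^{k/2}\diam\M+\frac{6\delta}{2-\kappa}.
\]
\item For strongly admissible problems and $\theta=\kappa$,
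\[
 \norm{x_k-\xt}\le(\kappa-1)^{k-1/2}\diam\M+\frac{6\delta}{2-\kappa}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $q=\kappa-1$, $B(h)=\norm h^2-\norm{\Ko h}^2$ and $\phi=\norm{\Ko x_{j+1}-y^\delta}$. For $h\in\M-\M$, condition \eqref{eq:kappa} gives
\[
 0\le B(h)\le q\norm{\Ko h}^2,\qquad B(h)\le(q/\kappa)\norm h^2 .
\]
The square of the objective in \ref{s1} differs from $\norm{\Ko x-y^\delta}^2+B(x-z_j)$ by a constant. Comparing $x_{j+1}$ with $\xt$, and using the triangle inequality, we find
\begin{equation}\label{eq:basic}
 \phi^2+B(x_{j+1}-z_j)\le\delta^2+B(\xt-z_j),\qquad\norm{\Ko(x_{j+1}-\xt)}\le\phi+\delta .
\end{equation}

(a) Here $z_j\in\M$, so $\phi\le\delta+\sqrt{q/\kappa}\,\norm{z_j-\xt}$. It follows that
\[
 \norm{z_{j+1}-\xt}\le\sqrt q\,\norm{z_j-\xt}+2\sqrt\kappa\,\delta .
\]
Iterating proves the claim, since $2\sqrt\kappa/(1-\sqrt q)\le6/(2-\kappa)$.

(b) By \ref{a3}, $\abs h_B\coloneqq B(h)^{1/2}$ is a seminorm induced by a positive semidefinite form. Write $a_j=\xt-z_j$ and $b=x_{j+1}-z_j$, so that $a_{j+1}=a_j-\kappa b$. From \eqref{eq:basic} we get $\abs{a_j-b}_B^2\le q(\phi+\delta)^2$ and $\phi\le\abs{a_j}_B+\delta$. Expanding the square and using \eqref{eq:basic} again gives
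\begin{align*}
 \abs{a_{j+1}}_B^2
 &=\kappa\abs{a_j-b}_B^2+\kappa q\abs b_B^2-q\abs{a_j}_B^2\\
 &\le\kappa q\bigl(\abs{a_j}_B^2+2\phi\delta+2\delta^2\bigr)-q\abs{a_j}_B^2
 \le\bigl(q\abs{a_j}_B+2\kappa\delta\bigr)^2 .
\end{align*}
Hence $\abs{a_{k-1}}_B\le q^{k-1}\sqrt{q/\kappa}\,\diam\M+2\kappa\delta/(2-\kappa)$. Finally, \eqref{eq:basic} yields $\norm{x_k-\xt}\le\sqrt\kappa\,(\abs{a_{k-1}}_B+2\delta)$. The resulting noise term is $4\sqrt\kappa\,\delta/(2-\kappa)\le6\delta/(2-\kappa)$.
\end{proof}

\begin{corollary}[Minimax error]\label{cor:minimax}
For $k\ge1$, let
\[
 e_k(\kappa,\delta)\coloneqq\sup_{\X,\Y,\M}\;\inf_{\text{methods}}\;\sup_{\text{problems}}\EE\norm{\hat x-\xt},
\]
where $\diam\M=1$, the methods use $2k$ evaluations and have output in $\M$, and the problems are admissible. Then \eqref{eq:main} holds for every $\kappa>1$. For strongly admissible problems and $\kappa<2$, the corresponding limit lies between $(\kappa-1)^k$ and $(\kappa-1)^{k-1/2}$.
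\end{corollary}

\begin{proof}
The limits exist by monotonicity in $\delta$. The lower bounds follow from Theorem~\ref{thm:rate} as $\epsilon\to0$. The upper bounds follow from Theorem~\ref{thm:upper} if $\kappa<2$, and from $\diam\M=1$ otherwise.
\end{proof}

\subsection{Task-specific calibration}

Above the threshold, one can first record the action of the operator on $\M$. The following is a standard sketching argument; compare \cite{BarWak,PilWai}. With a standard Gaussian vector $g$, let
\[
 \width(\M)\coloneqq\EE\sup\Bigl\{\frac{\ip{g,x-x'}}{\norm{x-x'}}\colon x,x'\in\M,\ x\ne x'\Bigr\}.
\]

\begin{proposition}[Calibration by sketching]\label{prop:sketch}
Let $T\ge4(\sqrt\kappa\,\width(\M)+4)^2$ and let $G\colon\Y\to\R^T$ be a standard Gaussian matrix. Compute $G\Ko$ by $T$ adjoint evaluations, and choose $\hat x\in\argmin_{x\in\M}\norm{G\Ko x-Gy^\delta}$. For each strongly admissible problem, $\norm{\hat x-\xt}\le6\sqrt\kappa\,\delta$ with probability at least $0.97$.
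\end{proposition}

\begin{proof}
Let $\Omega=\{\Ko h/\norm{\Ko h}\colon0\ne h\in\M-\M\}$. By \eqref{eq:kappa}, \ref{a3} and the Sudakov--Fernique inequality, its Gaussian width $w_\Omega=\EE\sup_{u\in\Omega}\ip{g,u}$ is at most $\sqrt\kappa\,\width(\M)$. Gordon's theorem \cite{Gor} states that
\[
 \inf_{u\in\Omega}\norm{Gu}\ge\sqrt{T-1}-w_\Omega-t
\]
with probability at least $1-e^{-t^2/2}$. For $t=3$, the right-hand side is at least $\sqrt T/2$. By Gaussian concentration, $\norm{G\eta^\delta}\le(\sqrt T+3)\delta\le\frac32\sqrt T\delta$ with probability at least $1-e^{-9/2}$. On both events,
\[
 \tfrac12\sqrt T\,\norm{\Ko(\hat x-\xt)}\le\norm{G\Ko(\hat x-\xt)}\le2\norm{G\eta^\delta}\le3\sqrt T\delta ,
\]
and \eqref{eq:kappa} completes the proof.
\end{proof}

Every $\M\subseteq\R^n$ satisfies $\width(\M)^2\le n$. Fix $\kappa>2$ and $0<\delta\le1/(7\sqrt\kappa)$, and apply Theorem~\ref{thm:linear} with $n=\lfloor D\rfloor$ for large $D$. For strongly admissible problems on sets with $\width(\M)^2\le D$, the worst-case number of evaluations needed for the guarantee of Proposition~\ref{prop:sketch} is then $\Theta_\kappa(D)$. This is the last row of Table~\ref{tab:summary}.

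\section{Application to aNETT}\label{sec:app}

In this section we return to \eqref{eq:anett}. We show that its minimization can require many evaluations even when the autoencoder describes $\M$ perfectly.

\subsection{The cost of aNETT minimization}

\begin{cond}[Ideal autoencoder]\label{cond:b}\hfill
\begin{enumerate}[label=(B\arabic*),leftmargin=3em,topsep=0em,itemsep=0em]
\item\label{b1} $\auto(x)=x$ and $\pen(\encoder(x))\le Q_0$ for all $x\in\M$.
\item\label{b2} $\norm{x-\auto(x)}\ge\dist(x,\M)$ for all $x\in\X$.
\end{enumerate}
\end{cond}

For every compact $\M$, these requirements are compatible with the continuity and coercivity assumptions of \cite{aNETT}. For instance, take $\encoder=\Id$, $\pen=\norm{\cdot}^2$ and $\decoder(\xi)=\xi+\dist(\xi,\M)\,e$ with a unit vector $e$.

\begin{corollary}[Stable recovery and expensive minimization]\label{cor:anett}
Let Condition~\ref{cond:b} hold for networks and a penalty chosen independently of $\Ko$, and let $\alpha Q_0\le\delta^2$ and $\alpha c=2$. Call $\hat x$ an approximate minimizer if $\anett_{\alpha,y^\delta}(\hat x)\le\inf\anett_{\alpha,y^\delta}+\delta^2$.
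\begin{enumerate}[label=(\alph*),topsep=0em,itemsep=0em]
\item For every strongly admissible problem, all approximate minimizers satisfy $\norm{\hat x-\xt}\le7\sqrt\kappa\,\delta$.
\item Let $\kappa>2$ and $\delta\le1/(8\sqrt\kappa)$, and let $\M\subseteq\R^n$ and $m$ be as in Theorem~\ref{thm:linear}. A method that finds an approximate minimizer with probability at least $1/2$ on every strongly admissible problem needs more than $c_\kappa n$ evaluations.
\end{enumerate}
\end{corollary}

\begin{proof}
By \ref{b1} we have $\anett_{\alpha,y^\delta}(\xt)\le2\delta^2$. By \ref{b2}, both $\norm{\Ko\hat x-y^\delta}$ and $\dist(\hat x,\M)$ are therefore at most $\sqrt3\,\delta$. A point $x'\in\M$ nearest to $\hat x$ satisfies $\norm{\Ko(x'-\xt)}\le(2\sqrt3+1)\delta$. Hence
\[
 \norm{\hat x-\xt}\le\sqrt3\,\delta+\sqrt\kappa\,(2\sqrt3+1)\delta\le7\sqrt\kappa\,\delta ,
\]
which is (a). In (b), this bound is below $0.9$, so Theorem~\ref{thm:linear} applies.
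\end{proof}

\subsection{Discussion}

Definition~\ref{def:method} covers splitting methods for \eqref{eq:anett}, plug-and-play iterations, unrolled networks and diffusion samplers, provided that they access the operator through matrix-vector products. The operators in Theorems~\ref{thm:linear} and~\ref{thm:random} have the pseudoinverse $\Ko^*$ and satisfy $(\Id+t\Ko^*\Ko)^{-1}=\Id-\frac t{1+t}\Ko^*\Ko$. Exact data consistency steps therefore change these two bounds by at most a factor of two.

The count includes all training with the operator at hand, whereas training on signals and on other operators is free. It does not bound the cost per image after such training. Indeed, the matrix $G\Ko$ in Proposition~\ref{prop:sketch} is computed once, and later reconstructions need no further evaluation. This gives a worst-case counterpart to the modular strategy of \cite{aNETT}. Below the threshold, a projection onto $\M$ and $O_\kappa(\log(1/\delta))$ evaluations achieve an error of order $\delta$ on sets of diameter one. Above the threshold, a single reconstruction can cost as much as a full task-specific calibration, up to a factor depending on $\kappa$.

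The results are worst-case statements. They give no lower bound for a particular image class or for an operator whose matrix is known in advance, and the upper bounds disregard the cost of minimizing over $\M$. The lower bounds are proved for $\delta>0$. In Theorem~\ref{thm:rate}, the set and the dimension depend on $k$ and $\delta$. Some noise is necessary there, because a finite set is resolved from exact data by one random adjoint evaluation.

\section{Conclusion}\label{sec:concl}

For black-box linear operators, arbitrary compact signal sets and positive noise, the restriction $\kappa<2$ known from projected gradient methods is a property of the reconstruction problem itself. Below this threshold, projected Landweber iteration is minimax optimal in the small noise limit among methods with output in the signal set. If $\norm{\Ko}\le1$, its over-relaxed version attains the optimal rate. Above the threshold, even perfect knowledge of a signal manifold may save only a constant factor over assembling the operator.

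Two questions remain open. At $\kappa=2$, Theorem~\ref{thm:rate} excludes a dimension-free bound but does not determine the growth with the dimension. Moreover, the manifold in Theorem~\ref{thm:linear} has exponentially many components, and we do not know whether the same bound holds for a connected manifold described by an autoencoder of polynomial size.

\end{document}
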